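# A Short Proof of Spectral Stability under Topological Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey, Ranjan and Wang proved that the whole spectrum of the Gaussian-weighted graph Laplacian of a random sample is stable under localized changes to the sampled manifold, even changes of topology. We give a short proof of their theorem. The perturbed sample is first moved back to the original manifold, where the noise becomes a small change of density. Both samples are counted in the cells of one partition, and a single chain of inequalities shows that they can be matched. The resulting bound has explicit constants, is linear in the size of the perturbation, and holds for every bandwidth.

## 1 Introduction

The Gaussian-weighted graph Laplacian is a standard substitute for the Laplace-Beltrami operator when a manifold is known only through a point cloud [2]. Noise may join two nearby sheets of the manifold or attach a small handle, and this can change the Laplace-Beltrami spectrum considerably. Dey, Ranjan and Wang [8, Theorem 2.1] showed that the graph Laplacian behaves better. If the changes are confined to small Euclidean balls and nearly preserve volume, then with high probability every eigenvalue moves only slightly. The purpose of this paper is to simplify the proof of that result.

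**Related work.** The argument in [8] is the only earlier proof of the theorem that we know. It matches the two samples using Hall's theorem and the isoperimetric constant, and then applies Weyl's inequality. We keep this outline, which is due to those authors. Matching by comparing discrepancy with perimeter goes back to Leighton and Shor [14] and Laczkovich [13].

Later work treats such matchings through the $\infty$-transportation distance. García Trillos and Slepčev [11] bound it by dyadic subdivision and bi-Lipschitz decompositions, and [10] extends their bounds to manifolds. The shortest argument of this kind that we know is that of Cheng, Otto, Palmieri and Wachtel [6, Lemmas 1 and 2]. For a uniform sample of a square, they combine cell counts, Strassen's duality theorem and the coarea formula. Counting cell by cell is also used for graph Laplacians by Calder and García Trillos [5].

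Burago, Ivanov and Kurylev [4] describe a perturbation as a small displacement together with a small relative change of measure, and we adopt this view. Their stability results, like those of Divol [9] and of Ageev and Aizenbud [1], concern other kernels and chiefly the lower part of the spectrum. That a smooth kernel tolerates displacements below its bandwidth was already observed by Coifman and Lafon [7].

**Contributions.** The tools used here are classical. We arrange them so that the main constructions and case distinctions of [8] become unnecessary.

- In [8], each of exponentially many *anchor-regions* is given a *witness* region on the perturbed manifold, and each pair needs a probability estimate. We move the perturbed sample back once and estimate counts only in single cells. The estimates for all unions of cells follow by addition.
- In [8], regions of more than half the total volume need a second argument, with three subcases and two appendices. We use Hall's theorem in a form that is symmetric in the two samples, so there is only one case.
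- In [8], the weights are compared by separating near pairs from far pairs and optimizing the threshold. One derivative bound gives a stronger estimate.

The argument is also more direct than an adaptation of [6] or [11]. That route would still have to deal with the topological changes. It would then construct couplings between measures, compose them, and round the result to a permutation. We obtain the permutation directly and use no transportation theorem.

## 2 Problem Formulation

**Weighted graph Laplace operator.** Throughout, $\mathsf M$ and $\mathsf N$ are smooth compact $k$-manifolds without boundary in $\mathbb R^d$, with $k\ge1$. For points $P=(p_1,\dots,p_n)$ and $t>0$, put

$$
\mathsf L_P^t f(p_i)=\frac{1}{n\,(4\pi t)^{k/2}\,t}\sum_{j=1}^n e^{-\|p_i-p_j\|^2/4t}\,\bigl(f(p_i)-f(p_j)\bigr).
$$

This is a symmetric matrix whose rows sum to zero. Its eigenvalues $\lambda_1\le\dots\le\lambda_n$ do not depend on the order of the points. We write $\#_P(R)$ for the number of indices $i$ with $p_i\in R$.

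**$\delta$-closeness.** Following [8], we call $\mathsf M$ and $\mathsf N$ *$\delta$-close* if there are pairwise disjoint closed $k$-dimensional regions $\mathsf X_1,\dots,\mathsf X_m\subset\mathsf M$, and likewise $\mathsf Y_1,\dots,\mathsf Y_m\subset\mathsf N$, with two properties.

(C1) Some diffeomorphism $\Phi:\mathsf M\setminus\bigcup_i\mathsf X_i\to\mathsf N\setminus\bigcup_i\mathsf Y_i$ moves each point by at most $\delta$ and has Jacobian determinant in $[1-\delta,1+\delta]$.

(C2) Each $\mathsf X_i\cup\mathsf Y_i$ lies in a Euclidean ball of radius $\delta$, and $\mathsf{vol}(\mathsf Y_i)/\mathsf{vol}(\mathsf X_i)\in[1-\delta,1+\delta]$.

**High level framework.** The proof has two steps.

*Step 1.* With high probability, the two samples can be paired so that partners are within distance $O(\delta)$.

*Step 2.* Any two point sets paired in this way have close spectra.

The statement involves two intrinsic constants $\mu,v>0$ of $\mathsf M$, defined just after it.

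**Theorem 2.1.** *Let $\mathsf M$ be connected with $\mathsf{vol}(\mathsf M)=1$, and let $\mathsf N$ be $\delta$-close to it, where $0<\delta\le\frac18$. Let $P$ and $Q$ each consist of $n$ independent uniform points, from $\mathsf M$ and $\mathsf N$ respectively. Set*

$$
r=\Bigl(6+\frac{16}{\mu}\Bigr)\delta,\qquad \beta=\frac{4}{v\delta^k}\,e^{-vn\delta^{k+2}/4}.
$$

*With probability at least $1-\beta$, for all $t>0$ and all $1\le i\le n$,*

$$
|\lambda_i(\mathsf L_P^t)-\lambda_i(\mathsf L_Q^t)|\le\frac{2}{(4\pi t)^{k/2}\,t}\,\min\Bigl\{1,\frac r{\sqrt t}\Bigr\}.\tag{2.1}
$$

*The right side is $O(\delta^{4/5}/t^{k/2+7/5})$, and it is $O(\delta^{1/3})$ when $t\ge\delta^{1/(\frac{15}{14}k+3)}$. If $n=\Omega(\delta^{-4k})$, then $\beta\le e^{-\Omega(n^{1/4})}$. The implied constants depend only on $\mathsf M$ and, for the last assertion, on the constant in the hypothesis on $n$.*

This contains Theorem 2.1 of [8]. Connectedness is implicit there, since the proof divides by $\mu$. Appendix A shows that the statement is false without it.

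**The two constants.** The *isoperimetric constant* of $\mathsf M$ is

$$
\mu=\inf_\Gamma\frac{\mathsf{vol}_{k-1}(\Gamma)}{\min\{\mathsf{vol}(M_1),\mathsf{vol}(M_2)\}},
$$

where $\Gamma$ runs over the smooth compact hypersurfaces that divide $\mathsf M$ into two nonempty open sets $M_1,M_2$. It is positive for every compact connected manifold [15]. By compactness, there is also a $v>0$ such that every open geodesic ball of radius $s/2$, with $0<s\le 1$, has volume at least $vs^k$. We use this only for $s=\delta$.

## 3 Step 1: Matching the Samples

### 3.1 One manifold and one partition

**Moving $Q$ back.** We assign to each $q\in Q$ a point $q'\in\mathsf M$. If $q\in\mathsf Y_i$, choose $q'$ uniformly in $\mathsf X_i$, using fresh randomness. If $q$ lies in no $\mathsf Y_i$, put $q'=\Phi^{-1}(q)$. Call the resulting sample $Q'$.

**Observation 3.1.** *We have $\|q-q'\|\le2\delta$ for every $q\in Q$. The points of $Q'$ are independent, with a common density between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$.*

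*Proof.* The distance bound and the independence hold by construction. Let $J$ equal $\mathsf{vol}(\mathsf Y_i)/\mathsf{vol}(\mathsf X_i)$ on $\mathsf X_i$, and the Jacobian determinant of $\Phi$ elsewhere. Then $q'$ has density $J/\mathsf{vol}(\mathsf N)$. Both $J$ and $\mathsf{vol}(\mathsf N)=\int_{\mathsf M}J$ lie in $[1-\delta,1+\delta]$. ∎

The manifold $\mathsf N$ plays no further role.

**Cells.** Choose a maximal set of sites in $\mathsf M$ with pairwise geodesic distances at least $\delta$. Partition $\mathsf M$ into *cells* by assigning each point to its geodesically nearest site, breaking ties by a fixed order. A cell contains the open geodesic ball of radius $\delta/2$ about its site and, by maximality, lies in the ball of radius $\delta$. Hence every cell has volume at least $v\delta^k$ and Euclidean diameter at most $2\delta$. In particular, there are at most $1/(v\delta^k)$ cells.

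Call a sample $Z$ of $n$ points in $\mathsf M$ *balanced* if

$$
(1-4\delta)\,n\,\mathsf{vol}(R)\le\#_Z(R)\le(1+4\delta)\,n\,\mathsf{vol}(R)\tag{3.1}
$$

for every cell $R$. By addition, (3.1) then holds for every union of cells.

### 3.2 A perfect matching

We need two lemmas, both proved in Section 3.3.

**Lemma 3.1.** *With probability at least $1-\beta$, both $P$ and $Q'$ are balanced.*

**Lemma 3.2.** *Let $A,B\subset\mathsf M$ be nonempty Borel sets at Euclidean distance at least $\rho>0$, with $\mathsf{vol}(A)\le\mathsf{vol}(B)$. Then $\mathsf{vol}(\mathsf M\setminus B)\ge(1+\mu\rho)\,\mathsf{vol}(A)$.*

**Theorem 3.1.** *With probability at least $1-\beta$, the points of $Q$ can be ordered so that $\|p_i-q_i\|\le r$ for all $i$.*

*Proof.* By Lemma 3.1 we may assume that $P$ and $Q'$ are balanced. Put $\rho=16\delta/\mu$, and join $p\in P$ to $q'\in Q'$ when $\|p-q'\|\le\rho+4\delta$. Since $r=\rho+6\delta$, Observation 3.1 shows that it suffices to find a perfect matching in this bipartite graph.

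Suppose there is none. By Hall's theorem, some $S\subseteq P$ has fewer than $|S|$ neighbors. Let $T\subseteq Q'$ consist of the points with no neighbor in $S$. Then

$$
|S|+|T|>n,\quad\text{and no edge joins }S\text{ to }T.\tag{3.2}
$$

This is the Frobenius–König form of the obstruction. It is symmetric in the two samples, and it forces $S$ and $T$ to be nonempty.

Let $A$ and $B$ be the unions of the cells that meet $S$ and $T$, respectively. Cells have diameter at most $2\delta$, so $A$ and $B$ are at distance at least $\rho$. By symmetry we may assume $\mathsf{vol}(A)\le\mathsf{vol}(B)$. Since $\delta\le\frac18$, we have $1+4\delta\le(1-4\delta)(1+16\delta)$. Now (3.1) and Lemma 3.2, with $\mu\rho=16\delta$, give

$$
|S|\le(1+4\delta)\,n\,\mathsf{vol}(A)\le(1-4\delta)\,n\,\mathsf{vol}(\mathsf M\setminus B)\le\#_{Q'}(\mathsf M\setminus B)\le n-|T|.
$$

This contradicts (3.2). ∎

### 3.3 Lemmas 3.1 and 3.2

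*Proof of Lemma 3.1.* Both samples satisfy the density bounds of Observation 3.1. Fix one sample and one cell. The number $X$ of sample points in that cell is binomial, with mean $\mathbb EX\ge\frac{1-\delta}{1+\delta}\,nv\delta^k\ge\frac34nv\delta^k$. Chernoff's bound gives

$$
\mathrm{Prob}\bigl[\,|X-\mathbb EX|>\delta\,\mathbb EX\,\bigr]\le2e^{-\delta^2\mathbb EX/3}\le2e^{-vn\delta^{k+2}/4}.
$$

Outside this event the cell satisfies (3.1), because for $\delta\le\frac18$,

$$
1-4\delta\le\frac{(1-\delta)^2}{1+\delta}\qquad\text{and}\qquad\frac{(1+\delta)^2}{1-\delta}\le1+4\delta .
$$

Sum the failure probabilities over the two samples and the at most $1/(v\delta^k)$ cells. ∎

Lemma 3.2 is a standard integrated form of the isoperimetric inequality (compare [3] and [8, Claim 3.4]). We prove it from the definition of $\mu$.

*Proof of Lemma 3.2.* Fix $0<\varepsilon<\rho/2$. Convolve the 1-Lipschitz function $x\mapsto\mathrm{dist}(x,A)$ on $\mathbb R^d$ with a smooth probability density supported in the $\varepsilon$-ball about the origin, and restrict the result to $\mathsf M$. We obtain a smooth function $f$ with $\|\nabla f\|\le1$, such that $f\le\varepsilon$ on $A$ and $f\ge\rho-\varepsilon$ on $B$.

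By Sard's theorem, $f^{-1}(s)$ is a smooth compact hypersurface for almost every $s\in(\varepsilon,\rho-\varepsilon)$. It divides $\mathsf M$ into $\{f<s\}\supseteq A$ and $\{f>s\}\supseteq B$, so its $(k-1)$-volume is at least $\mu\,\mathsf{vol}(A)$. By the coarea formula,

$$
\begin{aligned}
\mathsf{vol}(\mathsf M\setminus B)-\mathsf{vol}(A)&\ge\int_{\{\varepsilon<f<\rho-\varepsilon\}}\|\nabla f\|\\
&=\int_\varepsilon^{\rho-\varepsilon}\mathsf{vol}_{k-1}\bigl(f^{-1}(s)\bigr)\,ds\;\ge\;(\rho-2\varepsilon)\,\mu\,\mathsf{vol}(A).
\end{aligned}
$$

Let $\varepsilon\to0$. ∎

## 4 Step 2: Comparing the Spectra

**Theorem 4.1.** *If $\|p_i-q_i\|\le r$ for all $i$, then (2.1) holds for all $t>0$ and all $i$.*

*Proof.* The function $u\mapsto e^{-u^2/4t}$ takes values in $[0,1]$, and its derivative has absolute value at most $1/\sqrt{2et}\le1/(2\sqrt t)$. The distances $\|p_i-p_j\|$ and $\|q_i-q_j\|$ differ by at most $2r$. So each off-diagonal entry of $D=\mathsf L_P^t-\mathsf L_Q^t$ has absolute value at most $\eta/n$, where

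$$
\eta=\frac{\min\{1,r/\sqrt t\}}{(4\pi t)^{k/2}\,t}.
$$

The rows of $D$ sum to zero, so the absolute values in any row sum to at most $2\eta$. Every eigenvalue of the symmetric matrix $D$ therefore lies in $[-2\eta,2\eta]$, that is, $\|D\|_2\le2\eta$. Weyl's inequality [12] gives $|\lambda_i(\mathsf L_P^t)-\lambda_i(\mathsf L_Q^t)|\le\|D\|_2\le 2\eta$. ∎

*Proof of Theorem 2.1.* Theorems 3.1 and 4.1 give (2.1). Since $\min\{1,u\}\le u^{4/5}$ for $u\ge0$, its right side is $O(\delta^{4/5}/t^{k/2+7/5})$. If $t\ge\delta^{14/(15k+42)}$, then $t^{k/2+7/5}\ge\delta^{7/15}$, and the bound is $O(\delta^{1/3})$.

Finally, suppose $n\ge a\delta^{-4k}$ for a constant $a>0$. Then $\delta^k\ge(a/n)^{1/4}$ and $\delta^{k+2}\ge\delta^{3k}\ge(a/n)^{3/4}$. Hence

$$
\beta\le\frac4v\Bigl(\frac na\Bigr)^{1/4}e^{-va^{3/4}n^{1/4}/4}=e^{-\Omega(n^{1/4})}.\qquad∎
$$

## 5 Discussions

**Dependency on the parameters.** The bound (2.1) is $O(\delta/t^{k/2+3/2})$. For $t\ge\delta^2$, this improves the bound in [8] by a factor $(\delta/\sqrt t)^{1/5}$. The good event does not involve $t$, so the bandwidth may be chosen after seeing the data, and the hypothesis $t=\Omega(\delta^{2-\varepsilon})$ of [8] is not needed. Fewer points also suffice: $\beta\le\delta$ once $n\ge C\delta^{-k-2}\log(1/\delta)$, for a constant $C$ depending on $k$ and $v$.

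**Dependency on the noise model.** We used $\delta$-closeness only in Observation 3.1. Theorem 2.1 therefore holds for any sample $Q$ in $\mathbb R^d$ that admits a $Q'$ as in that observation, whether or not $Q$ lies on a manifold. We did not use independence between $P$ and $Q$.

## A Connectedness Is Necessary

This appendix is not used in the proof. Let $\mathsf M=\mathsf N$ be the union of two distinct circles centered at the origin of $\mathbb R^2$, with total length 1, and let $P$ and $Q$ be independent. The two manifolds are $\delta$-close for every $\delta>0$. The function $g(x)=\int_{\mathsf M}e^{-\|x-y\|^2/4t}\,dy$ is constant on each circle. As $t\to\infty$,

$$
g(x)=1-\frac{\|x\|^2+\int_{\mathsf M}\|y\|^2\,dy}{4t}+O(t^{-2}),
$$

so we can fix $t\ge1$ for which the two values of $g$ differ by some $\gamma>0$.

Write $(4\pi t)^{1/2}t\,\mathsf L_P^t=D_P-W_P$, where $W_P$ has entries $\frac1ne^{-\|p_i-p_j\|^2/4t}$ and $D_P$ is the diagonal matrix of its row sums. Let $n\to\infty$, with all limits taken in probability. Hoeffding's inequality and a union bound give $\max_i|D_P[i][i]-g(p_i)|\to0$, and likewise for $Q$. The numbers of points of $P$ and $Q$ on the inner circle differ by some $\ell$, and $\ell\to\infty$. Hence there are $\ell$ indices $i$ with $|\lambda_i(D_P)-\lambda_i(D_Q)|\ge\gamma-o(1)$.

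The Hoffman–Wielandt inequality [12] gives

$$
\sum_i\bigl(\lambda_i(D_P-W_P)-\lambda_i(D_P)\bigr)^2\le\sum_{i,j}W_P[i][j]^2\le1,
$$

and likewise for $Q$. At one of the $\ell$ indices, subtracting $W_P$ and $W_Q$ therefore changes each of the two eigenvalues by at most $\sqrt{2/\ell}$. It follows that

$$
\max_i|\lambda_i(\mathsf L_P^t)-\lambda_i(\mathsf L_Q^t)|\ge\frac{\gamma-o(1)}{(4\pi t)^{1/2}\,t}.
$$

Since $\gamma$ and $t$ do not depend on $\delta$, no bound that tends to zero with $\delta$ can hold for this disconnected manifold.
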